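\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\title{\textbf{An elementary proof of the prediction bound\\
for the single component PLS regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the non-asymptotic prediction bound of
Castelli, Gannaz and Marteau for the Partial Least Squares (PLS) estimator with
one component. The argument consists in completing a square and applying the
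triangle and Cauchy--Schwarz inequalities. Probability enters once, through
Markov's inequality. We recover the whole statement, for the same estimator and
with a smaller constant. We then apply the argument to sparse PLS, where it
shows that the minimal signal assumption of the original analysis can be
dropped.
\end{abstract}

\section{Introduction}

Our setting is the linear regression model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\N_n(0,\tau^2I_n),
\end{equation}
with a deterministic design $X\in\RR^{n\times p}$, an unknown vector
$\beta\in\RR^p$ and a noise level $\tau>0$. The dimension $p$ may exceed $n$,
and the goal is to predict $X\beta$.

The Partial Least Squares (PLS) method fits $Y$ by least squares over a subspace
of small dimension $K$, which is a Krylov space \citep{Helland}. This subspace
depends on $Y$, so the estimator is not linear. Its prediction error was studied
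asymptotically by \citet{CF18,CF19}. For $K=1$, \citet{CGM23} proved a bound
that holds for all $n$, $p$ and $X$, once the estimator is combined with a
preliminary test. Their proof treats the estimator as a ratio. It applies a
deviation inequality for non-central weighted $\chi^2$ variables \citep{LLM} to
three quadratic forms, expands the error into three terms, and goes through
three regimes of signal strength. The extension to $K$ components in
\citet{CGM24} relies on deviation results of the same kind. Two other approaches
are related to ours. \citet{Castelli26} links the prediction loss to the
distance between an estimated projector and its population version, and
\citet{HR} decompose the error of conjugate gradients for each realisation of
the noise by means of residual polynomials.

We have two objectives:
\begin{itemize}
\item To prove the main result of \citet{CGM23}, their Theorem~3.1, by an
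elementary and self-contained argument.
\item To treat their sparse estimators in the same way, without any lower bound
on the signal.
\end{itemize}

The idea is to avoid studying how the PLS coefficient fluctuates around its
population value. A least squares fit on a line is as good as any other point of
that line, up to the projection of the noise. We compare it with a point that
depends linearly on $Y$, and the test is just what is needed to bound the
projected noise.

Section~\ref{s:overview} defines the estimators. The main bound is stated and
discussed in Section~\ref{s:main}, and its sparse counterpart in
Section~\ref{s:sparse}. The Appendix contains the proofs.

We keep the notation of \citet{CGM23}. The Euclidean norms of $\RR^n$ and
$\RR^p$ are $\|\cdot\|$ and $\|\cdot\|_2$, the span of a vector $w$ is $[w]$,
and $\Tr(A)$ and $\rho(A)$ are the trace and spectral radius of a matrix $A$. We
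set
\[
\Sigma=\frac1nX^TX,\qquad \hat\sigma=\frac1nX^TY,\qquad \sigma=\Sigma\beta,
\qquad \xi=\hat\sigma-\sigma\sim\N_p\Bigl(0,\frac{\tau^2}{n}\Sigma\Bigr).
\]
In addition, $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$ denotes the seminorm induced by
the design.

\section{The PLS estimators}
\label{s:overview}

\subsection{The single component case}

For $w,u\in\RR^p$, let
\begin{equation}\label{eq:b}
b(w,u)=\frac{w^Tu}{\|w\|_\Sigma^2}\,w\quad\text{if }\|w\|_\Sigma>0,
\qquad b(w,u)=0\quad\text{otherwise}.
\end{equation}
The vector $b(w,\hat\sigma)$ minimises $\|Y-Xv\|$ over $v\in[w]$. With one
component, PLS selects the direction $w=\hat\sigma$, so that
\[
\hat\beta_{PLS}=b(\hat\sigma,\hat\sigma)
=\frac{\hat\sigma^T\hat\sigma}{\hat\sigma^T\Sigma\hat\sigma}\,\hat\sigma .
\]
The prediction loss, the bias and the inertia of the population direction are
respectively
\[
L(v)=\frac1n\|X(v-\beta)\|^2=\|v-\beta\|_\Sigma^2,\qquad
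B=\inf_{v\in[\sigma]}L(v),\qquad
\lambda=\frac{\|\sigma\|_\Sigma^2}{\|\sigma\|_2^2}.
\]
The definition of $\lambda$ requires $\sigma\neq0$, which we assume throughout.
Since $\sigma$ lies in the range of $\Sigma$, we then have
$0<\lambda\le\rho(\Sigma)$.

\subsection{The sparse case}

Sparse PLS adds an $\ell^1$ penalty of level $\mu>0$ to the choice of the
direction. Its effect is to replace $\hat\sigma$ by the soft-thresholded vector
$\tilde\sigma$ with coordinates
\[
\tilde\sigma_j=\sgn(\hat\sigma_j)\,(|\hat\sigma_j|-\mu)_+,\qquad j=1,\dots,p,
\]
see \citet{Durif}. \citet{CGM23} study two estimators built on this direction.
We take their closed forms as definitions:
\[
\hat\beta_{sPLS}=b(\tilde\sigma,\hat\sigma)\qquad\text{and}\qquad
\tilde\beta=b(\tilde\sigma,\tilde\sigma).
\]
By the convention in \eqref{eq:b}, both are $0$ when no variable is selected.

\section{The prediction bound for single component PLS}
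\label{s:main}

\subsection{Non-asymptotic control}

The test of \citet{CGM23} discards the PLS estimator when its denominator is of
the order of the noise. The following statement covers every large enough
threshold.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1)$ and $\mathrm t_\delta\ge4\ln(2/\delta)$. Set
$p_n=\frac{\tau^2}{n}\rho(\Sigma)\Tr(\Sigma)$ and
\[
\hat\beta_\delta=
\begin{cases}
\hat\beta_{PLS}&\text{if }\hat\sigma^T\Sigma\hat\sigma>\mathrm t_\delta\,p_n,\\
0&\text{otherwise.}
\end{cases}
\]
With probability greater than $1-\delta$,
\begin{equation}\label{eq:main}
\frac1n\|X\hat\beta_\delta-X\beta\|^2
\le\frac2n\inf_{v\in[\sigma]}\|X(\beta-v)\|^2
+11\,\mathrm t_\delta\,\frac{\tau^2}{n}\,
\frac{\rho(\Sigma)\Tr(\Sigma)}{\lambda^2}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{s:proofmain}. It uses only the two lemmas
proved in Appendix~\ref{s:technical}.

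\subsection{Discussion}

Theorem~\ref{th:main} contains Theorem~3.1 of \citet{CGM23}. The bias terms are
identical. Their variance term is
\[
C_\delta\,\frac{\tau^2}{n}
\max\Bigl(\frac{\Tr(\Sigma)}{\lambda},
\frac{\rho(\Sigma)\Tr(\Sigma)}{\lambda^2}\Bigr),
\]
and the maximum equals its second argument because $\lambda\le\rho(\Sigma)$.
Their threshold is $\mathrm t_\delta=5g+2x$, where $x=\ln(5/\delta)$ and
$g=1+2x+2\sqrt x$. It exceeds $4\ln(2/\delta)$, so \eqref{eq:main} applies to
their estimator, with $C_\delta=11\,\mathrm t_\delta\le66g$. The constant at the
end of their proof is larger than $144g$.

The gain in simplicity comes from comparing $\hat\beta_{PLS}$ with
$\hat\sigma/\lambda$, which lies on the same line. After this comparison, the
deviations of $\hat\sigma^T\hat\sigma$ and $\hat\sigma^T\Sigma\hat\sigma$ do not
appear, and no expansion of their ratio is needed. The only random quantity left
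to bound is $\|\xi\|_2$. We also never have to predict the outcome of the test,
which removes the three signal regimes. Gaussianity plays a minor role: if
$\varepsilon$ is merely centred with covariance $\tau^2I_n$, Markov's inequality
for $\|\xi\|_2^2$ replaces Lemma~\ref{lem:tail}, and \eqref{eq:main} holds for
any $\mathrm t_\delta>1/\delta$.

Several ingredients are borrowed. The test, the vector $\sigma/\lambda$ and the
remark that $0$ is a good estimator when $\|\sigma\|_\Sigma$ is small are taken
from \citet{CGM23}. The vector $\hat\sigma/\lambda$ is the case $K=1$ of a
pseudo-estimator that serves as a benchmark in \citet[Section~5]{CGM24}.
Comparing a Krylov iterate with a fixed polynomial is classical for conjugate
gradients \citep{Hanke}, and is used for the empirical risk of PLS by
\citet{BGL}. Splitting off the projected noise is the usual Pythagorean
decomposition for least squares. The same noise term appears in
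\citet[Section~2.1]{Castelli26}.

\section{Sparse estimation}
\label{s:sparse}

\subsection{A bound without signal condition}

Let $\J_0$ be the support of $\sigma$ and $s=|\J_0|$. We write $v_{\J_0}$ for
the restriction of a vector $v$ to $\J_0$, and $\Sigma_{\J_0}$ for the
corresponding principal submatrix of $\Sigma$. Only the usual scaling of the
design is required.

\textbf{Assumption A.1.} $\Sigma_{jj}=1$ for all $j\in\{1,\dots,p\}$.

\begin{theorem}\label{th:sparse}
Let $\delta\in(0,1)$ and $\mu\ge2\tau\sqrt{\frac2n\ln(p/\delta)}$. Under
Assumption~A.1, with probability greater than $1-\delta$, both estimators
$\hat\beta\in\{\hat\beta_{sPLS},\tilde\beta\}$ satisfy
\[
\frac1n\|X\hat\beta-X\beta\|^2
\le\frac2n\inf_{v\in[\sigma]}\|X(\beta-v)\|^2
+\frac{27}{2}\,\mu^2s\,\frac{\rho(\Sigma_{\J_0})}{\lambda^2}.
\]
\end{theorem}

The proof is given in Appendix~\ref{s:proofsparse}. It uses the fact that soft
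thresholding above the noise level returns coordinates no larger in absolute
value than the true ones, as in \citet{Donoho}. We show that, on the same event,
neither estimator does worse than $0$. This property takes over the role of the
test.

\subsection{Discussion}

Take $\delta<1/2$ and $\mu=2\tau\sqrt{\frac2n\ln(2p/\delta)}$. Then
$\frac{27}{2}\mu^2\le216\frac{\tau^2}{n}\ln(p/\delta)$, and we obtain
Theorem~4.1 of \citet{CGM23} with $D_\delta=216$. Their statement also requires
their Assumption~A.2, namely
\[
\sigma^T\Sigma\sigma>
384\Bigl(\ln\frac{10}{\delta}+\ln\frac p\delta\Bigr)
\frac{\tau^2}{n}\,s\,\rho(\Sigma_{\J_0}),
\]
which is not needed here. When it holds, we are in Case~ii of
Appendix~\ref{s:proofsparse}, where the convention in \eqref{eq:b} is not used.

Their restricted eigenvalue condition implies that
$\|v\|_\Sigma^2\ge\|v\|_2^2/\phi$ for every $v$ supported in $\J_0$, and hence
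that $\lambda\ge1/\phi$. Theorem~\ref{th:sparse} then yields the bounds of their
Corollary~4.2 and Theorem~4.3, with constants $216\phi^2$ and $108\phi^2$. These
constants depend on $\phi$. The same is true in the original proofs, although
their Theorem~4.3 mentions only the dependence on $\delta$.

\section{Conclusion}

The prediction bounds for single component PLS and for its two sparse versions
follow from one identity for least squares on a line. In each case a single
event controls the noise, and the rest of the proof is deterministic. The
Pythagorean decomposition also holds with $K$ components. The projected noise
must then be bounded on a random Krylov space, a question that we do not address
here.

\appendix

\section{Technical results}
\label{s:technical}

\subsection{Least squares on a line}

\begin{lemma}\label{lem:line}
Let $w,u\in\RR^p$ with $\|w\|_\Sigma>0$. Then
\begin{align}
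L\bigl(b(w,u)\bigr)
&=L(0)-\frac{(w^T\sigma)^2}{\|w\|_\Sigma^2}
+\frac{\bigl(w^T(u-\sigma)\bigr)^2}{\|w\|_\Sigma^2}\label{eq:identity}\\
&\le2B+\frac{2\|w-\sigma\|_\Sigma^2}{\lambda^2}
+\frac{\bigl(w^T(u-\sigma)\bigr)^2}{\|w\|_\Sigma^2}.\label{eq:line}
\end{align}
Moreover,
\begin{equation}\label{eq:zero}
L(0)=B+\frac{\|\sigma\|_\Sigma^2}{\lambda^2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $L(v)=L(0)-2v^T\sigma+\|v\|_\Sigma^2$. Taking $v=b(w,u)$ and completing
the square gives \eqref{eq:identity}. As $u$ varies, $b(w,u)$ runs through
$[w]$. Hence the first two terms of \eqref{eq:identity} add up to the minimum of
$L$ on $[w]$, which is attained for $u=\sigma$. For $w=\sigma$ this reads
$B=L(\sigma/\lambda)=L(0)-\|\sigma\|_\Sigma^2/\lambda^2$, which is
\eqref{eq:zero}. For a general $w$, the minimum is at most
\[
L(w/\lambda)\le2L(\sigma/\lambda)+2\|w-\sigma\|_\Sigma^2/\lambda^2,
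\]
which gives \eqref{eq:line}.
\end{proof}

\subsection{A deviation inequality}

The next bound is standard. We include its proof for completeness.

\begin{lemma}\label{lem:tail}
For every $t>0$, we have
$\PP\bigl(\|\xi\|_2^2>t\,\frac{\tau^2}{n}\Tr(\Sigma)\bigr)\le\sqrt2\,e^{-t/4}$.
\end{lemma}

\begin{proof}
Diagonalising $\Sigma$ shows that $Z=n\|\xi\|_2^2/(\tau^2\Tr(\Sigma))$ has the
law of $\sum_ja_jN_j^2$, where the $N_j$ are standard Gaussian, $a_j\ge0$ and
$\sum_ja_j=1$. By convexity,
$\EE e^{Z/4}\le\sum_ja_j\EE e^{N_j^2/4}=\sqrt2$. Markov's inequality gives the
result.
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\label{s:proofmain}

Let $r=\sqrt{\mathrm t_\delta p_n}$. We have to show that
$L(\hat\beta_\delta)\le2B+11r^2/\lambda^2$. By Lemma~\ref{lem:tail}, the event
$\rho(\Sigma)\|\xi\|_2^2\le r^2$ has probability greater than $1-\delta$. On
this event, since $\lambda\le\rho(\Sigma)$,
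\[
\|\xi\|_\Sigma\le r\qquad\text{and}\qquad\sqrt\lambda\,\|\xi\|_2\le r .
\]

\textbf{Case i: $\|\hat\sigma\|_\Sigma\le r$.} Here $\hat\beta_\delta=0$ and
$\|\sigma\|_\Sigma\le2r$. By \eqref{eq:zero},
$L(\hat\beta_\delta)\le B+4r^2/\lambda^2$.

\textbf{Case ii: $\|\hat\sigma\|_\Sigma>r$.} Here
$\hat\beta_\delta=b(\hat\sigma,\hat\sigma)$. Since
$\sqrt\lambda\,\|\sigma\|_2=\|\sigma\|_\Sigma$, two applications of the triangle
inequality give
\[
\sqrt\lambda\,\|\hat\sigma\|_2\le\|\sigma\|_\Sigma+r
\le\|\hat\sigma\|_\Sigma+2r\le3\|\hat\sigma\|_\Sigma .
\]
Hence $\lambda|\hat\sigma^T\xi|\le3r\|\hat\sigma\|_\Sigma$ by the
Cauchy--Schwarz inequality, and \eqref{eq:line} with $w=u=\hat\sigma$ yields
\[
L(\hat\beta_\delta)\le2B+\frac{2r^2}{\lambda^2}+\frac{9r^2}{\lambda^2}.
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{th:sparse}}
\label{s:proofsparse}

Write $\hat\beta=b(\tilde\sigma,u)$ with $u\in\{\hat\sigma,\tilde\sigma\}$, and
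let now $r=\frac32\mu\sqrt{s\,\rho(\Sigma_{\J_0})}$. We have to show that
$L(\hat\beta)\le2B+6r^2/\lambda^2$.

A standard Gaussian variable $N$ satisfies $\PP(|N|>x)<e^{-x^2/2}$ for $x>0$.
Under Assumption~A.1, $\xi_j\sim\N(0,\tau^2/n)$ for each $j$. By the union
bound, the event $\max_j|\xi_j|\le\mu/2$ has probability greater than
$1-pe^{-n\mu^2/(8\tau^2)}\ge1-\delta$. We work on this event.

If $\tilde\sigma_j\neq0$, then
$\sigma_j=\tilde\sigma_j+\mu\sgn(\tilde\sigma_j)-\xi_j$. Therefore
\begin{equation}\label{eq:shrink}
\tilde\sigma_j\ne0\quad\Longrightarrow\quad
\tilde\sigma_j\sigma_j>0\ \text{ and }\ |\sigma_j|\ge|\tilde\sigma_j|+\mu/2 .
\end{equation}
In particular, $\tilde\sigma$ is supported in $\J_0$ and
$\|\tilde\sigma\|_2\le\|\sigma\|_2$. All coordinates of $\hat\sigma-\sigma$ and
$\tilde\sigma-\sigma$ are at most $3\mu/2$ in absolute value, and
$\lambda\le\rho(\Sigma_{\J_0})$ because $\sigma$ is supported in $\J_0$. Thus
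\begin{equation}\label{eq:radius}
\|\tilde\sigma-\sigma\|_\Sigma\le r\qquad\text{and}\qquad
\sqrt\lambda\,\|(u-\sigma)_{\J_0}\|_2\le r .
\end{equation}

\textbf{Case i: $\|\sigma\|_\Sigma\le2r$.} For both choices of $u$,
\eqref{eq:shrink} gives $|u_j-\sigma_j|\le|\sigma_j|$ whenever
$\tilde\sigma_j\ne0$. Hence
\[
|\tilde\sigma^T(u-\sigma)|\le\sum_{j=1}^p|\tilde\sigma_j|\,|\sigma_j|
=\tilde\sigma^T\sigma .
\]
If $\|\tilde\sigma\|_\Sigma>0$, then \eqref{eq:identity} shows that
$L(\hat\beta)\le L(0)$. Otherwise $\hat\beta=0$ and the same inequality holds.
By \eqref{eq:zero}, $L(\hat\beta)\le B+4r^2/\lambda^2$.

\textbf{Case ii: $\|\sigma\|_\Sigma>2r$.} By \eqref{eq:radius},
$\|\tilde\sigma\|_\Sigma\ge\|\sigma\|_\Sigma/2>0$, so that
\[
\sqrt\lambda\,\|\tilde\sigma\|_2\le\sqrt\lambda\,\|\sigma\|_2
=\|\sigma\|_\Sigma\le2\|\tilde\sigma\|_\Sigma .
\]
The Cauchy--Schwarz inequality on $\J_0$ gives
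$\lambda|\tilde\sigma^T(u-\sigma)|\le2r\|\tilde\sigma\|_\Sigma$, and
\eqref{eq:line} with $w=\tilde\sigma$ yields
\[
L(\hat\beta)\le2B+\frac{2r^2}{\lambda^2}+\frac{4r^2}{\lambda^2}.
\]
This proves the theorem.\qed

\end{document}
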